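# When Prototype Calibration Meets Many Classes: A Fragmentation Law for Transductive Generalized Zero-Shot Learning with Few Test Instances per Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Transductive Generalized Zero-Shot Learning (GZSL) corrects semantic prototypes using a mixed, unlabeled test set. We determine how much this set can reveal when $k$ classes are drawn independently from any known model with densities, each with at most $m$ test instances. An explicit likelihood score, depending on $k$, splits a class's description and instances into *fragments*. We prove that the entire data set is worth to an item what its own fragment is worth. This holds for classification and for every bounded loss on a finite class label, up to an additive error $\varepsilon$ and a factor $e^{O(m+\log(1/\varepsilon))}$ in $k$. The constants depend only on the label set and the seen–unseen proportions. The limit on classification holds even with a perfect Positive-Unlabeled (PU) classifier.

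For $d\to\infty$ i.i.d. coordinates and exactly $m$ instances per class, with $m$ fixed, we obtain the exact capacity for $(\log k)/d$. It is the average of the $0$-shot through $(m-1)$-shot capacities, capped by the information between a description and $m$ instances. Below capacity, prototypes can asymptotically be calibrated as well as with labels. Above it, the test set gives no asymptotic improvement. Nearest-prototype pseudo-labeling already fails above the $0$-shot capacity.

## 1. Introduction

GZSL asks a classifier to recognize seen classes, which have labeled examples, together with unseen classes, which have only semantic descriptions. Performance is measured by the harmonic mean $H$ of the per-class accuracies $S$ and $U$ on the two groups (Xian et al., 2018). Inaccurate unseen prototypes and a bias toward seen classes both depress $U$ (Chao et al., 2016).

The test set offers a remedy. The PUFE method of Tang et al. (2026) separates it with a PU classifier, assigns confident instances to their nearest prototypes, and moves each prototype toward the resulting centroid. Its calibration guarantee assumes that this centroid is already closer to the true class center than the prototype is. Its measured gains are large on CUB and AWA2 but small on SUN, which has 717 classes and 20 images per class. Three questions remain. When can any method improve a prototype? What accuracy is then possible? And is anything lost by not having a pre-separated pool of unseen instances?

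We answer these questions for many small classes. The difficulty is that the classes are coupled. Instances that are individually ambiguous may be convincing as a group, and each assignment eliminates possibilities elsewhere. The Bayes rule therefore sums over all partitions of the data. We show that its performance can nevertheless be read from a single class. Imagine that each part of this class could have come from any of $k$ sources, and find the most likely account of the whole. The parts that stay together can be recovered, while the links between different parts are lost.

Our contributions are threefold.

(1) We prove a non-asymptotic fragmentation law for independent classes with at most $m$ test instances, under any known model with densities (Theorem 4.1). It determines the optimal $S$, $U$ and $H$ to a prescribed precision at all but a bounded number of scales of $k$ (Corollary 4.2). Outside those scales, a pre-separated pool gives no advantage beyond that precision.

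(2) For i.i.d. coordinates and fixed $m$, we derive the exact capacity, with all-or-nothing transitions for classification, prototype calibration and PU discrimination (Theorem 4.3).

(3) In the same model, we show that a family of pseudo-labeling procedures, including PUFE with any PU classifier, selects no correct instance for most classes above the inductive capacity (Theorem 4.4).

## 2. Related Work

### 2.1. Transductive Zero-Shot and PU Learning

**Prototype Calibration.** Pseudo-centroids are used in few-shot learning (Liu et al., 2020) and in GZSL (Tang et al., 2026). Zhou & Wang (2026) observe that text-anchored EM deteriorates with very few test instances per class. Our converse applies to every method in our model.

**PU Learning.** Blanchard et al. (2010) reduce novelty detection with a mixed sample to classification, and Mansouri & Ben-David (2025) give finite-sample bounds for PU learning. These results concern the binary decision between known and novel data. They do not address which novel class an instance belongs to.

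### 2.2. Matching and Clustering with Many Groups

**Two Items per Group.** For $m=1$, our problem is database alignment. Its mutual-information threshold is known (Shirani et al., 2019; Dai et al., 2019), and the case $m=1$ of our capacity recovers it. Finer results exist for geometric matchings (Kunisky & Niles-Weed, 2022) and for independent edge weights (Moharrami et al., 2021). The latter resolves a critical window that our general bounds leave open.

**Larger Groups.** Adomaityte et al. (2022) study hypergraph matching with independent weights by the cavity method. Johndrow et al. (2018) prove limits on microclustering in particular models. Romanov et al. (2022) show that channel capacity decides whether random Gaussian centers can be learned at the labeled sample complexity. Lee et al. (2025) characterize the recovery of planted subgraphs through a decomposition of the planted object, which is close in spirit to our result. We know of no earlier characterization for arbitrary feature distributions and groups of more than two items.

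**Borrowed Ideas.** The form of our two-sided bound follows Verdú & Han (1994). Product scores on partitions appear in Hartigan (1990). With entropies in place of realized likelihoods, our partition is that of info-clustering (Chan et al., 2016), and our capacity is the multivariate mutual information arising from secret-key agreement (Csiszár & Narayan, 2004). Our converse exposes one class at a time, as in entropy bounds on the number of matchings (Radhakrishnan, 1997; Linial & Luria, 2013).

## 3. The Fragmentation Framework

### 3.1. Class Model

The backbone is fixed, and the $k$ classes are independent and identically distributed. Each class has:

- a status $g\in\{\mathrm s,\mathrm u\}$, seen or unseen, with probabilities $\pi_{\mathrm s},\pi_{\mathrm u}>0$;
- a *description* $A$, containing its status, its semantic prototype and any labeled training instances;
- test instances $X_1,\dots,X_N$, where $1\le N\le m$.

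Descriptions and instances are both called *items*, so a class has at most $M=m+1$ items. They occupy disjoint parts of a standard Borel space with a $\sigma$-finite measure $\nu$. We assume only that, given $N$, the items of a class have a joint density with respect to $\nu^{N+1}$. In particular, seen and unseen classes may have different distributions.

The learner knows the law of a class. It observes the *pool* of all items of all classes, in uniformly random order.

**Naming.** The learner assigns a description to each instance. Let $\mathrm{Acc}_g$ be the expected fraction of a class's instances that are named correctly, given status $g$. Thus $S=\mathrm{Acc}_{\mathrm s}$, $U=\mathrm{Acc}_{\mathrm u}$ and $H=2SU/(S+U)$.

**General Decisions.** Let each class also carry a hidden label $Y$ in a finite set $\mathcal Y$, with any dependence on its items. For each item $z$, the learner chooses an action $\hat y$ from a finite set and pays $\ell(z,Y,\hat y)\in[0,1]$. Let $\mathrm{Risk}^*(k)$ be the least expected total loss on the pool, divided by $k$. PU classification takes $Y=g$. Prototype calibration takes $Y$ to be a quantized coordinate of the class center.

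### 3.2. Fragments

The *intensity* $p$ of a class is defined by

$$
\mathbb E\sum_{\substack{(z_1,\dots,z_j)\\ \text{distinct items of the class}}}h(z_1,\dots,z_j)=\int h\,p\,d\nu^j\qquad(h\ge0). \tag{1}
$$

Distinct items may have equal values. We fix a finite symmetric version of $p$, equal to zero on more than $M$ items, and write $p(B)$ for a set $B$ of items. Almost surely $p$ is positive on every nonempty subset of a class. Also,

$$
\frac1{j!}\int p\,d\nu^j\le\binom Mj. \tag{2}
$$

The *level-$K$ fragmentation* of a set of items is a partition $\mathcal P$ maximizing

$$
\prod_{B\in\mathcal P}K\,p(B), \tag{3}
$$

with ties broken uniformly at random. Its blocks are the *fragments*. Two single-class quantities will describe the optimal performance:

- $\alpha_g(K)$ is the expected fraction of a class's instances that lie in the same fragment as its description, given status $g$.
- $\mathcal R(K)$ is the least expected total loss on one class when the action for each item may depend only on that item and its fragment.

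### 3.3. Optimization Strategy

*Pool fragmentation* applies (3) to the whole pool at level $K=ke^{\gamma}$, for a margin $\gamma\ge0$. It names each instance by the description in its block, if there is one. For a general decision problem, it applies to each block the rule attaining $\mathcal R(K)$.

Appendix B gives an implementation with the same guarantees that is polynomial in $k$ for fixed $m$. It also treats the use of an approximate intensity.

## 4. Theoretical Analysis

### 4.1. The Fragmentation Law

**Theorem 4.1 (Fragmentation Law).** *In the model of Section 3.1, let $0\le\gamma\le\log k$.*

*(a) Every decision problem satisfies*

$$
\mathcal R(ke^{-\gamma})-\sqrt{|\mathcal Y|}\,3^Me^{-\gamma/8}\ \le\ \mathrm{Risk}^*(k)\ \le\ \mathcal R(ke^{\gamma})+2M3^Me^{-\gamma}. \tag{4}
$$

*(b) For both statuses $g$, pool fragmentation at level $ke^\gamma$ achieves*

$$
\mathrm{Acc}_g\ge\alpha_g(ke^{\gamma})-2\cdot3^Me^{-\gamma}/\pi_g. \tag{5}
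$$

*Every naming rule, even one told the status of each test instance, satisfies*

$$
\mathrm{Acc}_g\le\alpha_g(ke^{-\gamma})+4\cdot3^Me^{-\gamma/8}/\pi_g. \tag{6}
$$

No separation, concentration or bound on the dimension is assumed. The converse bounds are proved in Appendix A and the achievability bounds in Appendix B. The two sides nearly agree at most scales, because the fragmentation of a class has at most $m$ change points as $K$ varies.

**Corollary 4.2.** *Let $\varepsilon\in(0,1)$ and $\pi=\min(\pi_{\mathrm s},\pi_{\mathrm u})$. For every $k$ outside*

$$
O\!\left(\frac m\varepsilon\Big(m+\log\frac1{\varepsilon\pi}\Big)\right)
$$

*intervals of the form $[2^i,2^{i+1})$, one rule achieves $\mathrm{Acc}_g\ge\alpha_g(k)-\varepsilon$ for both statuses. No rule, even with a pre-separated pool, exceeds $\alpha_g(k)+\varepsilon$ for either status. The implied constant is absolute.*

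For these $k$, the optimal $H$ is within $2\varepsilon$ of the harmonic mean of $\alpha_{\mathrm s}(k)$ and $\alpha_{\mathrm u}(k)$. Seen and unseen accuracy need not be traded against each other.

### 4.2. Capacity and the Guarantee for Calibration

In the **product model**, $N=m$. Given its status, a class consists of $d$ independent coordinates, each distributed as $(\theta,a,x_1,\dots,x_m)$. These are the coordinates of the center $\Theta$, the description and the instances. We assume that:

- $\theta$ is real with finite variance, and $I(\theta;x_1)<\infty$;
- given $\theta$, the $x_i$ are i.i.d. and independent of $a$;
- only the law of $a$ given $\theta$ depends on the status.

Write $x^j=(x_1,\dots,x_j)$. Computing information under status $g$, define

$$
C_m^g=\min\Big\{\frac1m\sum_{j=0}^{m-1}I(x_{j+1};a,x^j),\ \ I(a;x^m)\Big\}. \tag{7}
$$

**Theorem 4.3 (Transductive Capacity).** *Fix $m$, the status probabilities and the coordinate laws of a product model. Let $d\to\infty$ and $(\log k)/d\to R\in(0,\infty)$, with $R\notin\{C_m^{\mathrm s},C_m^{\mathrm u}\}$.*

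*(i) The optimal $\mathrm{Acc}_g$ tends to $1$ if $R<C_m^g$ and to $0$ if $R>C_m^g$, with or without a pre-separated pool. The optimal $H$ tends to $1$ if $R<\min_gC_m^g$ and to $0$ otherwise.*

*(ii) For a class of status $g$, the least mean squared error per coordinate in estimating $\Theta$ tends to $\mathbb E\operatorname{Var}(\theta\mid a,x^m)$ if $R<C_m^g$. It tends to $\mathbb E\operatorname{Var}(\theta\mid a)$ if $R>C_m^g$.*

*(iii) The least error in classifying test instances as seen or unseen tends to $0$ if $R<\max_gC_m^g$. Otherwise it tends to $\min(\pi_{\mathrm s},\pi_{\mathrm u})$, the error of a constant guess.*

The inductive capacity is $C_1^g=I(a;x_1)$. Likewise, $I(x_{j+1};a,x^j)$ is the inductive capacity with $j$ additional labeled examples per class. The first term of (7) therefore averages the few-shot learning curve. The second term limits the naming of a cluster that has already been found.

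### 4.3. The Limit of Pseudo-Labeling

A *retrieval procedure* for class $c$ knows all descriptions. It adaptively chooses regions of the instance space and receives the test instances in each. The *load* of a region $\Omega$ is $k\int_\Omega p\,d\nu$, its expected number of test instances.

The procedures for the $k$ classes have *budget* $q$ if, whatever answers they receive, the union of the regions for class $c$ has load at most $q_c$. The numbers $q_c$ may depend on the descriptions and must have average at most $q$.

PUFE selects its support set from a prototype's nearest-neighbor cell among prototypes of the same status. These cells have budget $2m$, whichever PU classifier selects within them. As another example, consider $T$ rounds of self-training that accept $x$ when the class's current predictive density exceeds $t\,kp(x)$. This has budget $T/t$.

**Theorem 4.4 (Pseudo-Labeling Barrier).** *Under budget $q$ and for every $\gamma>0$, the probability that a random class of status $g$ retrieves any of its own instances is at most*

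$$
\mathbb P\Big(\max_i\frac{p(A,X_i)}{p(A)p(X_i)}>\frac{ke^{-\gamma}}q\ \Big|\ g\Big)+\frac{e^{-\gamma}}{\pi_g}. \tag{8}
$$

*In the setting of Theorem 4.3, this retrieval probability tends to zero if $R>C_1^g$ and $q=e^{o(d)}$. Moreover, let $R>C_1^g$, and let $\hat\Theta$ be computed by a fixed rule from the descriptions and an arbitrarily selected subset of the instances in the class's nearest-prototype cell. Then*

$$
\|\hat\Theta-\Theta\|^2/d\ge\mathbb E\operatorname{Var}(\theta\mid a)-o_P(1). \tag{9}
$$

Thus, for $C_1^g<R<C_m^g$, the test set permits calibration at the labeled error, while pseudo-centroids give no gain over the best description-only estimate. Theorems 4.3 and 4.4 are proved in Appendix C.

## 5. A Gaussian Example

Let $(\theta,a)$ be jointly Gaussian for unseen classes, with $\operatorname{Var}\theta=1$ and $\operatorname{Var}(\theta\mid a)=v\in(0,1)$. Let each instance add independent Gaussian noise of variance $1/\rho$. Equation (7) becomes

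$$
C_m^{\mathrm u}=\frac12\min\Big\{\log(1+\rho)-\frac{\log(1+m\rho v)}m,\ \ \log\frac{1+m\rho}{1+m\rho v}\Big\}.
$$

Both terms increase strictly with $m$, so the gap in Section 4.3 is nonempty for every $m\ge2$. Below capacity, the prototype error falls from $v$ to $v/(1+m\rho v)$.

*Table 1. Limits as $d\to\infty$, computed from the formulas for $\rho=0.2$ and $v=0.7$.*

| $m$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Capacity (nats per coordinate) | 0.0256 | 0.0294 | 0.0381 | 0.0474 | 0.0578 |
| Error below capacity | 0.614 | 0.547 | 0.412 | 0.292 | 0.184 |

At $R=0.04$ and $m=20$, inductive accuracy on unseen classes tends to zero, and pseudo-centroids have limiting error at least $0.7$. Pool fragmentation achieves $U\to1$ and limiting error $0.184$.

## 6. Conclusion

For independent classes of bounded size, the value of a mixed test set is governed by the fragmentation of a single class. In product models, this gives an exact criterion for whether prototypes can be improved. It also shows that scoring groups of instances can succeed where confident pseudo-labeling cannot begin.

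The results have limits. The factor of uncertainty in $k$ is exponential in $m$, so the bounds are not numerical predictions for current benchmarks. They do not resolve transitions inside that window, and they weaken when unseen classes are very rare. Theorem 4.4 does not cover iterations that couple all classes, such as repeated $k$-means, although Theorem 4.1 does.

## A. Converse Analysis

We reveal to the learner the fragments of every class at level $K=ke^{-\gamma}$, without saying which fragments belong together. We show that the resulting list is close to a list of independent fragments, even after the hidden labels are attached.

### A.1. Approximate Independence of Fragments

A *labeled fragment* is a pair $\phi=(B,Y)$, with the items of $B$ in uniformly random order. All densities below are with respect to products of $\nu$ and counting measures. Integrals include sums over sizes and labels.

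List the labeled fragments of one class in uniformly random order. Let $f$ be the density of this list and $\bar r\le M$ its expected length. Let $\mu_j$ be the intensity of ordered $j$-tuples of distinct labeled fragments of the class, defined as in (1). Put

$$
\tau=e^{-\gamma/4},\qquad \tilde\mu(B,y)=\mu_1(B,y)+\tau\frac{p(B)}{|B|!}.
$$

By (2), the total mass of $\tilde\mu$ satisfies

$$
|\tilde\mu|\le\bar r+\tau|\mathcal Y|2^M. \tag{10}
$$

Let $P$ be the law of the shuffled list of all labeled fragments of all $k$ classes. Let $Q$ be the law of a list with $\mathrm{Poisson}(k|\tilde\mu|)$ length and independent entries of density $\tilde\mu/|\tilde\mu|$.

**Lemma A.1.** $\mathrm{KL}(P\|Q)\le4|\mathcal Y|2^M\tau k$.

*Proof.* **Step 1: fragments of one class are weakly dependent.** Concatenating distinct fragments gives a tuple of distinct items. Averaging over their internal orders yields, almost everywhere,

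$$
\mu_j(\phi_1,\dots,\phi_j)\le\frac{p(B_1\cup\dots\cup B_j)}{\prod_i|B_i|!}.
$$

Merging fragments cannot increase (3). Hence $p(\bigcup_iB_i)\le K^{j-1}\prod_ip(B_i)$ almost everywhere on $\{\mu_j>0\}$, and so $\mu_j\le K^{j-1}\tau^{-j}\prod_i\tilde\mu(\phi_i)$. Since $K=k\tau^4$ and $j\le2(j-1)$ for $j\ge2$, we obtain

$$
\mu_j(\phi_1,\dots,\phi_j)\le(\tau^2k)^{j-1}\prod_i\tilde\mu(\phi_i). \tag{11}
$$

This also holds for $j=1$.

**Step 2: insert one class at a time.** Let $\Xi_n$ be the shuffled list for the first $n$ classes, with length $L_n$ and density $h_n$. Construct it from $\Xi_{n-1}$ by inserting the $r$ fragments of class $n$ at a uniformly random ordered tuple $T$ of distinct positions. The joint density of $(\Xi_n,T)$ is

$$
h_{n-1}(\Xi_{n-1})\,f(\Xi_{n,T})\,\frac{(L_n-r)!}{L_n!},
$$

where $\Xi_{n,T}$ denotes the entries at positions $T$. Define

$$
\Lambda_n=\frac{L_n!\,h_n(\Xi_n)}{\prod_{\phi\in\Xi_n}\tilde\mu(\phi)},\qquad
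\omega(\phi_1,\dots,\phi_r)=\frac{f(\phi_1,\dots,\phi_r)}{\prod_i\tilde\mu(\phi_i)},
$$

with $\Lambda_0=1$. The denominators are almost surely positive at observed fragments, and we set $\omega=0$ where its denominator vanishes. Bayes' formula gives

$$
\frac{\Lambda_n}{\Lambda_{n-1}}=\frac{\omega(\Xi_{n,T})}{\mathbb P(T\mid\Xi_n)}.
$$

Averaging over $T$ given $\Xi_n$, we get

$$
\mathbb E\Big[n^{-r}\frac{\Lambda_n}{\Lambda_{n-1}}\Big]\le\mathbb E\sum_tn^{-|t|}\omega(\Xi_{n,t}), \tag{12}
$$

where $t$ ranges over ordered tuples of between $1$ and $M$ distinct positions.

**Step 3: bound the sum.** Group the tuples of length $r$ by the partition $\mathcal Q$ of $\{1,\dots,r\}$ that records which entries come from the same class. There are at most $n^{|\mathcal Q|}$ choices of these classes, and distinct classes are independent. By (11), the contribution of $\mathcal Q$ to (12) is at most

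$$
n^{|\mathcal Q|-r}\int\omega\prod_{G\in\mathcal Q}\mu_{|G|}(\phi_G)\ \le\ y^{\,r-|\mathcal Q|}\int f(\phi_1,\dots,\phi_r),\qquad y=\frac{\tau^2k}n.
$$

The integrals on the right sum to $1$ over $r$. In building a partition, each element either starts a block or joins one of at most $M$ earlier blocks. Therefore $\sum_{\mathcal Q}y^{r-|\mathcal Q|}\le(1+My)^M$, and this bounds (12).

Jensen's inequality and $\log(1+z)\le\sqrt z$ now give

$$
\mathbb E\log\frac{\Lambda_n}{\Lambda_{n-1}}\le\bar r\log n+M^{3/2}\tau\sqrt{k/n}.
$$

Each logarithm has an integrable positive part, so we may sum over $n$:

$$
\mathbb E\log\Lambda_k\le\bar r\log k!+2M^{3/2}\tau k. \tag{13}
$$

**Step 4: compare with $Q$.** The density of $Q$ at a list of length $L$ is $e^{-k|\tilde\mu|}k^L\prod\tilde\mu(\phi)/L!$. By (10) and (13),

$$
\begin{aligned}
\mathrm{KL}(P\|Q)&=\mathbb E\log\Lambda_k-k\bar r\log k+k|\tilde\mu|\\
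&\le\bar r(\log k!-k\log k+k)+\big(2M^{3/2}+|\mathcal Y|2^M\big)\tau k.
\end{aligned}
$$

Since $\gamma\le\log k$, we have $\log k!-k\log k+k\le1+\log k\le2\sqrt k\le2\tau k$. Finally, $2M+2M^{3/2}\le3\cdot2^M$. ∎

### A.2. Proof of the Lower Bound in (4)

Let $O=(B_1,B_2,\dots)$ be the list with its labels erased. Shuffling its items produces the pool, so it suffices to bound rules that observe $O$. Let $P_i$ be the conditional law of the $i$-th label given $O$.

Under $Q$, the labels are independent given $O$, with laws $\tilde\mu(\cdot\mid B_i)$. The chain rule and the superadditivity of divergence from a product measure give

$$
\mathbb E\sum_i\mathrm{KL}\big(P_i\,\|\,\tilde\mu(\cdot\mid B_i)\big)\le\mathrm{KL}(P\|Q).
$$

Replacing $\tilde\mu(\cdot\mid B_i)$ by $\mu_1(\cdot\mid B_i)$ decreases the left side by

$$
k\int\mu_1(B,y)\log\frac{\mu_1(y\mid B)}{\tilde\mu(y\mid B)}\ge0.
$$

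The list has at most $kM$ entries. Pinsker's inequality, Cauchy–Schwarz and Lemma A.1 therefore yield

$$
\frac Mk\,\mathbb E\sum_i\mathrm{TV}\big(P_i,\mu_1(\cdot\mid B_i)\big)\le\sqrt{2M^32^M|\mathcal Y|\tau}\le\sqrt{|\mathcal Y|}\,3^Me^{-\gamma/8}, \tag{14}
$$

using $2M^32^M\le9^M$.

Given $O$, the expected loss of any rule on fragment $B_i$ is at least

$$
\sum_{z\in B_i}\min_{\hat y}\sum_y\mu_1(y\mid B_i)\,\ell(z,y,\hat y)-M\,\mathrm{TV}\big(P_i,\mu_1(\cdot\mid B_i)\big).
$$

Summed over $i$, the first term has expectation $k\mathcal R(K)$. Equation (14) bounds the second. ∎

### A.3. Proof of (6)

Give each class an independent fair sign $\sigma\in\{\pm1\}$, and apply Lemma A.1 with $Y=(g,\sigma)$. Call a fragment *loose* if it contains no description. Let $O'$ consist of $O$, the statuses of all fragments, and the signs of the fragments that are not loose.

The function $\tilde\mu$ does not depend on the sign. Thus, under $Q$, the signs of loose fragments are independent and fair given $O'$. The argument for (14), with $|\mathcal Y|=4$, gives

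$$
\frac Mk\,\mathbb E\sum_{i\text{ loose}}\big|\mathbb E[\sigma_i\mid O']\big|\le4\cdot3^Me^{-\gamma/8}, \tag{15}
$$

because the absolute mean of a sign is twice its total variation distance from a fair sign.

Consider a naming rule that uses $O$, the statuses and independent randomness. For an instance $x$ in a loose fragment $i$, let $\hat\sigma_x$ be the sign of the description assigned to $x$. The rule does not use the signs. Averaging $\sigma_i\hat\sigma_x$ over them therefore gives $1$ if the assignment is correct and $0$ otherwise.

On the other hand, $\hat\sigma_x$ is determined by $O'$ and the rule's randomness. So (15) bounds the expected number of correctly named instances in loose fragments, per class. Conditioning on status $g$ multiplies this bound by at most $1/\pi_g$. The remaining instances contribute at most $\alpha_g(K)$ to $\mathrm{Acc}_g$. ∎

## B. Analysis and Complexity of Pool Fragmentation

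### B.1. Achievability

Let $K=ke^\gamma$. Call a set $B$ *cohesive* if $p(B)>0$ and no partition of $B$ has a larger score (3) than $Kp(B)$. Every block of a maximizing partition is cohesive. Call $B$ *mixed* if it meets more than one class.

**Lemma B.1.** *A given class meets a mixed cohesive subset of the pool with probability at most $2\cdot3^Me^{-\gamma}$.*

*Proof.* We may assume $2^Me^{-\gamma}\le1$. Consider ordered $j$-tuples of items whose division into classes is a fixed partition $\mathcal Q$ with $r\ge2$ blocks. Their intensity is at most $k^r\prod_{G\in\mathcal Q}p(z_G)$. On cohesive tuples this is at most

$$
k^rK^{1-r}p(z)=k\,e^{-\gamma(r-1)}p(z). \tag{16}
$$

Each such set meets $r$ classes, and there are at most $r^j/r!$ choices of $\mathcal Q$. By (2) and $r\le2^{r-1}$, the expected fraction of classes met is at most

$$
\sum_{j=2}^M\binom Mj\sum_{r\ge2}\frac{(2^je^{-\gamma})^{r-1}}{(r-1)!}\le2e^{-\gamma}\sum_{j=0}^M\binom Mj2^j=2\cdot3^Me^{-\gamma}.\qquad∎
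$$

Suppose a class meets no mixed cohesive set. Then the maximizers for the pool are exactly the combinations of a maximizer for this class with a maximizer for the remaining items. The class therefore receives its own level-$K$ fragmentation, with uniform tie-breaking.

On the complementary event, its total loss is at most $M$ and its accuracy falls by at most $1$. This proves the upper bound in (4) and inequality (5), completing Theorem 4.1. ∎

### B.2. Implementation

**Time Complexity.** Enumerate the cohesive subsets of the pool and form the connected components of the resulting hypergraph. Maximize (3) on each component with at most $M$ items, and split larger components into singletons. This treats every class that meets no mixed cohesive set exactly as above. For fixed $m$, it takes $O(k^{m+1})$ operations and evaluations of $p$.

**Approximate Intensities.** Let $\hat p$ be the intensity of another model with at most $M$ items per class, positive on single items. Call a class *regular* if $|\log\hat p(B)-\log p(B)|\le\kappa$ for all its nonempty subsets $B$. Suppose a class is irregular with probability $\eta$. Maximize (3) over the whole pool using $\hat p$, at level $ke^{\gamma+2\kappa}$.

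For tuples drawn from regular classes, (16) holds with $\hat p(z)$ on the right, since $\kappa r\le2\kappa(r-1)$. Each irregular class meets at most $M$ blocks, which together meet at most $M^2$ classes. Hence a given class meets a mixed block with probability at most

$$
2\cdot3^Me^{-\gamma}+M^2\eta. \tag{17}
$$

Otherwise it receives a partition maximizing its own $\hat p$-score.

### B.3. Proof of Corollary 4.2

Take $\gamma=8\log\big(8\cdot3^M/(\varepsilon\pi)\big)$. The error terms in (5) and (6) are then at most $\varepsilon/2$.

For a fixed class, the maximal logarithm of (3) is a convex piecewise linear function of $\log K$, with slopes in $\{1,\dots,M\}$. It has at most $m$ breakpoints, and the set of maximizers is constant between them.

Discard $[2^i,2^{i+1})$ if $i\log2<\gamma$. Also discard it if, for either status, a breakpoint lies within $\gamma$ of $[i\log2,(i+1)\log2]$ with conditional probability greater than $\varepsilon/2$. Each breakpoint is this close to at most $3\gamma+2$ intervals. We therefore discard $O(m\gamma/\varepsilon)$ intervals in total.

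For every remaining $k$, we have $|\alpha_g(ke^{\pm\gamma})-\alpha_g(k)|\le\varepsilon/2$. Apply Theorem 4.1(b). ∎

## C. Capacity and Calibration

### C.1. Fragments in the Product Model

**Lemma C.1.** *Fix a status $g$ and let $(\log K)/d\to R$. With probability tending to one, the only maximizer of (3) is the whole class if $R<C_m^g$. If $R>C_m^g$, then with probability tending to one every maximizer isolates the description.*

*Proof.* Take $\nu$ to be the sum of the marginal laws of a description and of an instance. Under status $g$, put

$$
V_j=\sum_{i=0}^{j-1}I(x_{i+1};a,x^i),\qquad W_j=\sum_{i=0}^{j-1}I(x_{i+1};x^i).
$$

These are the divergences of $(a,x^j)$ and $x^j$ from the products of their marginals. Both are at most $jI(\theta;x_1)$, so the required densities exist. By exchangeability their increments are nondecreasing, so both sequences are convex. Also $V_0=W_1=0$ and $V_m-W_m=I(a;x^m)$.

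For a block with $j$ instances, $p(B)$ equals $m!/(m-j)!$ times a product of $d$ independent likelihood ratios. By the law of large numbers, $d^{-1}\log p(B)$ tends in probability to $V_j$ if $B$ contains the description, and to $W_j$ otherwise.

Consider a partition that places $j$ instances with the description and has $r$ other blocks, of sizes $b_1,\dots,b_r$. After subtracting $R$, its normalized log-score tends to

$$
V_j+rR+\sum_iW_{b_i}. \tag{18}
$$

The whole class scores $V_m$. A partition with $j=0$ attains $V'=\max\{mR,\ R+W_m\}$. We claim that (18) is always at most

$$
\frac jmV_m+\Big(1-\frac jm\Big)V'. \tag{19}
$$

This is immediate if $j=m$ or $m=1$. Otherwise, convexity and $W_1=0$ bound (18) by $V_j+rR+W_{m+1-j-r}$. After linear interpolation of $V$ and $W$, this is convex on the triangle $j\ge0$, $r\ge1$, $j+r\le m$.

At the vertices $(0,1)$ and $(0,m)$ it is at most $V'$. At $(m-1,1)$ it equals

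$$
V_{m-1}+R\le\frac{m-1}mV_m+\frac1mV'.
$$

Since (19) is affine in $(j,r)$, the claim follows.

By (7), $V_m>V'$ when $R<C_m^g$, and $V_m<V'$ when $R>C_m^g$. In the first case (19) excludes every $j<m$, and in the second it excludes every $j>0$. There are finitely many partitions, so the lemma follows. ∎

### C.2. Proof of Theorem 4.3

Take $\gamma=\sqrt d$. The error terms in Theorem 4.1 vanish, and Lemma C.1 applies at both levels $ke^{\pm\gamma}$.

**(i)** Both $\alpha_g(ke^{\pm\gamma})$ tend to $1$ below capacity and to $0$ above it. Apply (5) and (6), noting that (5) uses one rule for both statuses.

**(ii)** By symmetry it suffices to estimate the first coordinate $\theta$ of $\Theta$. Let $Y$ be the nearest point to $\theta$ on a finite, evenly spaced grid. Use the same grid for actions. Take a rescaled squared loss on descriptions of status $g$, and zero loss on other items.

With probability tending to one, the description's fragment is the whole class below capacity and the description alone above it. By (4), the optimal loss converges to the Bayes loss given that observation. Since coordinates are independent, only $(a,x^m)$ or $a$, respectively, in the first coordinate matters.

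For any observation, discretization changes the optimal root mean squared error by at most $\|\theta-Y\|_2$ plus the grid spacing. This can be made arbitrarily small, uniformly in $d$, which proves (ii).

**(iii)** Take $Y=g$, with zero–one loss on instances. If $R<\max_gC_m^g$, at most one status is above its capacity. Read the status from the description when the fragment contains one. Otherwise answer the status that is above capacity, if there is one. The error tends to zero.

If $R>\max_gC_m^g$, every maximizer isolates the description with probability tending to one. On this event, the remaining blocks form the fragmentation of the instances alone. That fragmentation is independent of the status. The least error from a fragment therefore tends to $\min(\pi_{\mathrm s},\pi_{\mathrm u})$. Apply (4) in both cases. ∎

**Approximate Models.** Successful naming does not require exact knowledge of $p$. Suppose $\hat p$ is as in Appendix B.2 and its logarithm is within $o_P(d)$ of $\log p$ on all subsets of a random class. Use level $ke^{\delta d}$ with $0<\delta<C_m^g-R$. Then (17) tends to zero for a suitable $\kappa=o(d)$, and Lemma C.1 holds for the $\hat p$-scores at rate $R+\delta$. Hence $\mathrm{Acc}_g\to1$.

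### C.3. Proof of Theorem 4.4

Run the procedure for class $c$ after deleting that class's instances from the pool, and let $\Omega_c$ be the union of the queried regions. The real run agrees with this run until it first retrieves an instance of $c$. It can therefore retrieve one only if some instance of $c$ lies in $\Omega_c$.

Condition on all descriptions, the other classes and the procedure's randomness. Then $\Omega_c$ is fixed, and the instances of $c$ have intensity $p(A_c,x)/p(A_c)$. The expected number of them that lie in $\Omega_c$ and have likelihood ratio at most $ke^{-\gamma}/q$ is at most

$$
\frac{ke^{-\gamma}}q\int_{\Omega_c}p\,d\nu\le e^{-\gamma}\frac{q_c}q.
$$

Averaging over $c$ and conditioning on the status proves (8).

In the product model, each of the $m$ likelihood ratios in (8) equals $\exp(dC_1^g+o_P(d))$. Taking $\gamma=\sqrt d$ proves the second assertion.

For (9), the cell consequently contains only instances of other classes, with probability tending to one. Their number has mean at most $2m/\pi_g$ given the status. Thus, with probability tending to one, $\hat\Theta$ belongs to a list of $O_P(1)$ vectors, one for each subset of these instances. This list is independent of $\Theta$ given $A$.

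Let $\bar\Theta=\mathbb E[\Theta\mid A]$. For a vector $w$ in the list, let $e$ be a unit vector with $w-\bar\Theta$ parallel to $e$. Then

$$
\|\Theta-w\|^2\ge\|\Theta-\bar\Theta\|^2-\langle\Theta-\bar\Theta,e\rangle^2.
$$

Given $A$ and the list, the last term has mean at most $\max_{i\le d}\operatorname{Var}(\theta_i\mid a_i)$. This is a maximum of $d$ i.i.d. integrable variables, so it is $o_P(d)$. By Markov's inequality and a union bound, the last term is $o_P(d)$ uniformly over the list. Finally, the law of large numbers gives $\|\Theta-\bar\Theta\|^2/d\to\mathbb E\operatorname{Var}(\theta\mid a)$ in probability. This proves (9). ∎
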